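\documentclass{article}

\usepackage{amssymb,amsmath}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\pf}{\noindent Proof. }
\newcommand{\qed}{\hfill $\square$\smallskip}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\cu}{{\tt i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{The Sample Complexity of Block-Triangular Block-Toeplitz
Exponentials in Erlangized Fluid Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erlangization of a Markovian fluid queue with $n$ stages requires the
exponential of a block-triangular block-Toeplitz matrix. The circulant
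methods of Bini, Dendievel, Latouche and Meini obtain it from about $n$, or
more, samples of the truncated symbol. We show that
$(1+o(1))\pi^{-1}\sqrt{2n\log(1/\delta)}$ samples of the untruncated symbol
suffice for a norm-wise error $\delta$, in the range
$\log n\ll\log(1/\delta)\ll n$. No deterministic sampling method improves the
constant, even if it is adaptive and nonlinear. This lower bound is a worst
case over queues with blocks of size at least two and any number of ascending
phases. We also find the sharp number of symbol values needed for the sum of
the blocks, and the optimal order when the values are inexact and their errors
may be amplified by a factor superpolynomial in $n$.
\end{abstract}

\section{Introduction}

We ask how much information about a fluid queue is needed to compute the
exponential of the matrix
\begin{equation}\label{U}
\TT(U)=\left[\begin{array}{cccc}
U_0 & U_1 & \ldots & U_{n-1}\\
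    & U_0 & \ddots & \vdots \\
    &     & \ddots & U_1 \\
0   &     &        & U_0
\end{array}\right]
\end{equation}
produced by its Erlangization. The blocks have size $m\times m$, and
$e^{\TT(U)}$ is determined by its first block-row $[A_0,\ldots,A_{n-1}]$.
Bini {\it et al.}~\cite{bdlm} reduce the computation to exponentials of
$m\times m$ matrices, whose number is at least proportional to $n$. We find
that the right dependence on $n$ is a square root.

\subsection{Origin of the problem}

A fluid model consists of a Markov process $\varphi(t)$, with generator $Q$ on
a finite set of phases, and of a level which moves at rate $c_i\neq0$ while
$\varphi(t)=i$. The sign of $c_i$ splits the phases into an ascending set
$\scal_+$ and a descending set $\scal_-$, and we put $m=|\scal_-|$. Let $\tau$
be the time needed to reach level $0$ from level $x>0$.

In Erlangization (Asmussen {\it et al.}~\cite{aau}, Ramaswami {\it et
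al.}~\cite{rws}, Dendievel and Latouche~\cite{dl}), a fixed horizon is replaced
by $n$ independent exponential stages of rate $\nu$. The entry $(i,k)$ of $A_j$
is the probability that $\tau$ is finite, that $\varphi(\tau)=k$ and that
exactly $j$ stages are over at time $\tau$, given $\varphi(0)=i\in\scal_-$.
Hence
\[
S=A_0+\cdots+A_{n-1}
\]
is the Erlangian approximation of the first passage probabilities. All our
estimates are uniform over fluid models, so we choose the units of time and
level in such a way that $\nu=1$ and $x=1$.

For $\re s\ge0$, let $\Psi(s)$ be the Laplace--Stieltjes transform of the time
of first return to the initial level, a matrix on $\scal_+\times\scal_-$. It
solves a Riccati equation whose size does not depend on $n$. We call
\begin{equation}\label{H}
H(s)=|C_-|^{-1}\bigl(Q_{--}-sI+Q_{-+}\Psi(s)\bigr),\qquad
|C_-|={\rm diag}(|c_i|)_{i\in\scal_-},
\end{equation}
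the symbol of the model, because the blocks $U_j$ are the Taylor coefficients
of $H(1-z)$.

The $\epsilon$-circulant method of \cite{bdlm} forms $n$ linear combinations of
the blocks $U_j$ and exponentiates each of them. Its averaged version uses $kn$
combinations, and the embedding method uses $K>n$ combinations, about half of
which are conjugates of the others. These methods apply to every subgenerator
of the form \eqref{U}. They do not use the fact that the symbol of a fluid
model is analytic in a whole half-plane.

\subsection{Main results}

A \emph{point sample} is a value $H(s)$ with $\re s\ge0$. A \emph{block sample}
is a matrix $\sum_{j<n}\xi_jU_j$ with $\xi\in\C^n$. A \emph{sampling method} is
a deterministic procedure that learns about the model only through samples.
Each sample may be chosen in the light of the previous ones, and the output is
an arbitrary function of them. All the algorithms of \cite{bdlm} can be put in
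this form, including their scaling and squaring steps.

Fix $m\ge2$. Let $N(n,\delta)$ be the least number of samples, of either kind,
with which some method returns $Y_0,\ldots,Y_{n-1}$ such that
\begin{equation}\label{goal}
\|[Y_0-A_0,\ldots,Y_{n-1}-A_{n-1}]\|_\infty\le\delta
\end{equation}
for every fluid model with $m$ descending phases. Put $L=\log(1/\delta)$ and
suppose that
\begin{equation}\label{range}
n\to\infty,\qquad L/\log n\to\infty,\qquad L/n\to0 .
\end{equation}
Our main result (Theorems \ref{th:up} and \ref{th:low}) is
\begin{equation}\label{main1}
N(n,\delta)=\frac{1+o(1)}{\pi}\sqrt{2nL}.
\end{equation}
The order $\sqrt{nL}$ is also correct for $\delta=n^{-c}$ with a fixed $c>1$.
The upper bound comes from an explicit linear combination of matrices
$e^{H(s)}$. A simpler algorithm, based on FFT, needs $\pi/2$ times as many
samples. Neither method computes the blocks $U_j$.

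Next, let $N_{\rm sum}(n,\delta)$ be the least number of point samples which
give the single matrix $S$ within $\delta$. Under \eqref{range} we prove
(Theorems \ref{th:up} and \ref{th:lowsum}) that
\begin{equation}\label{main2}
N_{\rm sum}(n,\delta)=\frac{1+o(1)}{2\pi}\sqrt{2nL}.
\end{equation}
Thus the $n$ blocks together cost only twice as many samples as their sum.

Finally, let $N_\mu(n,\delta)$ be the least number of values $e^{H(s)}$ needed
for \eqref{goal} when each is delivered with an arbitrary error of infinity
norm at most $\mu$. Put $\lambda=\log(\delta/\mu)$, which measures the
permitted loss of accuracy. If \eqref{range} holds and
$\lambda/\log n\to\infty$, then (Theorem \ref{th:noise})
\begin{equation}\label{main3}
N_\mu(n,\delta)=\Theta\left(L\sqrt{\frac{n}{\min(\lambda,L)}}\right).
\end{equation}
If moreover $\lambda=o(L)$, then $N_\mu(n,\delta)=(1+o(1))L\sqrt{n/(8\lambda)}$,
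and the FFT algorithm attains this constant.

The lower bounds count samples, and say nothing about algorithms which work
directly on the entries of $Q$. The hard models depend on $n$, and their number
of ascending phases is not bounded. For linear combinations of values
$e^{H(s)}$, however, models with a single phase already force the lower bounds
in \eqref{main1} and \eqref{main2}; see Remark \ref{rem:linear}.

Several earlier results are related to ours. Kressner and Luce~\cite{kl} treat
the exponential of general Toeplitz matrices, and Kressner {\it et
al.}~\cite{kmz} interpolate between $\epsilon$-circulant problems, each of
which splits into $n$ small ones. Bornemann~\cite{bor} studies the best radius
for computing Taylor coefficients by Cauchy integrals. Deniskin and
Poloni~\cite{dp} invert the transforms of fluid queues at one time from few
samples, with error bounds which depend on the uniformization rate. Qin and
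Ying~\cite{qy} bound the numerical rank of off-diagonal blocks of the Poisson
kernel. The closest precedent for the square root is the theory of concentrated
matrix-exponential laws (Horv\'ath {\it et al.}~\cite{hhat}). In particular,
Battagliola and Peralta~\cite{bp} prove that the least variance of such a law,
with mean one, order $N$ and real poles, is asymptotic to $\pi^2/N^2$, while
the Erlang law has variance $1/N$. That line of work changes the law of the
horizon, whereas we keep it and recover all the blocks to a prescribed
accuracy. We are not aware of an earlier bound sublinear in $n$ for
\eqref{goal}, or of an earlier lower bound for it. The classical tools that we
borrow are credited where they appear.

Section \ref{sec:prel} collects the facts needed later. Sections
\ref{sec:fft} and \ref{sec:bands} describe the two methods and bound their
errors. The lower bounds are proved in Section \ref{sec:low}, and Section
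\ref{sec:ex} evaluates one of the error bounds for specific parameters.

\section{The symbol and a conformal map}\label{sec:prel}

\subsection{Poisson mixtures}

Throughout, $\cu$ is the imaginary unit, $\omega_K=e^{2\pi\cu/K}$, and
$\|\cdot\|$ is the infinity norm of a matrix. Let
\[
F_{ik}(dt)=\Pr[\tau\in dt,\ \varphi(\tau)=k\mid\varphi(0)=i],\qquad
i,k\in\scal_- .
\]
It is known (Bean {\it et al.}~\cite{bot}) that the transform of the passage
time from level $x$ is $e^{xH(s)}$. Therefore
\begin{equation}\label{G}
G(s):=e^{H(s)}=\int_0^\infty e^{-st}F(dt),\qquad \|G(s)\|\le1\quad
\hbox{for }\re s\ge0 .
\end{equation}
The number of stages completed by time $t$ has the Poisson law
$p_j(t)=e^{-t}t^j/j!$, and
\begin{equation}\label{gen}
\sum_{j\ge0}z^jp_j(t)=e^{-(1-z)t},\qquad z\in\C .
\end{equation}
Apply this identity to the return time and to $\tau$. For $|z|\le1$ we obtain
\begin{equation}\label{coef}
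H(1-z)=\sum_{j\ge0}z^jU_j,\qquad G(1-z)=\sum_{j\ge0}z^jA_j,\qquad
A_j=\int_0^\infty p_j(t)F(dt).
\end{equation}
These formulas define the blocks for all $j\ge0$. The matrices $A_j$ are
nonnegative and their sum is substochastic.

\subsection{A family of circles}

For $\theta>0$ define
\begin{equation}\label{par}
\rho=e^{-\theta/n},\qquad a=\sqrt{1-\rho^2},\qquad r=\sqrt{\frac{1-a}{1+a}},
\end{equation}
and consider the mutually inverse maps
\[
w(s)=\frac{s-a}{s+a},\qquad s(w)=a\,\frac{1+w}{1-w}
\]
between the right half-plane and the unit disc. On the circle $|1-s|=\rho$ we
have $|s|^2+a^2=2\re s$, so that $|s\pm a|^2=2(1\pm a)\re s$. This circle is
therefore mapped onto the circle $|w|=r$. Since
$\log(1/r)={\rm artanh}\,a\ge a$, we have
\begin{equation}\label{r}
r\le e^{-a},\qquad \frac1{1-r}\le1+\frac1a .
\end{equation}
Moreover $a^2\le2\theta/n$, and if $\theta=o(n)$ then both $a$ and $\log(1/r)$
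equal $(1+o(1))\sqrt{2\theta/n}$. A circle at distance about $\theta/n$ from
the unit circle has become one at distance about $\sqrt{2\theta/n}$. This
accounts for the saving in the next section.

\section{Method based on the conformal map and FFT}\label{sec:fft}

We interpolate $G$ by a polynomial in $w$, as in the method of
Weeks~\cite{weeks} for Laplace inversion. The values of this polynomial then
take the place of the small exponentials in a circulant method. The procedure
is given in Algorithm \ref{alg}. Since $G(\overline s)=\overline{G(s)}$, it
needs $\lfloor K/2\rfloor+1$ point samples.

\begin{algorithm}
\caption{First block-row of $e^{\TT(U)}$ from point samples}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A real $\theta>0$, which fixes $\rho,a,r$ by \eqref{par}; integers
$K\ge1$ and $M\ge n$}
\Output{Approximations $Y_0,\ldots,Y_{n-1}$ of $A_0,\ldots,A_{n-1}$}
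\BlankLine
Compute $W_l=e^{H(s(r\omega_K^l))}$, $l=0,\ldots,K-1$

By FFT, find the matrix polynomial $P$ of degree less than $K$ with
$P(r\omega_K^l)=W_l$

Compute $V_l=P(w(1-\rho\omega_M^l))$, $l=0,\ldots,M-1$

By FFT, compute $Y_j=\rho^{-j}M^{-1}\sum_{l<M}\omega_M^{-jl}V_l$,
$j=0,\ldots,n-1$
\end{algorithm}

\begin{theorem}\label{th:alg}
Suppose that each $W_l$ has an error of norm at most $\mu\ge0$, and that steps
2--4 are exact. Then, for every fluid model,
\begin{equation}\label{algerr}
\|[Y_0-A_0,\ldots,Y_{n-1}-A_{n-1}]\|\le e^{-\theta M/n}
+ne^{\theta}\Bigl(2\bigl(1+\tfrac1a\bigr)e^{-aK}+\mu\sqrt K\Bigr).
\end{equation}
\end{theorem}

\pf
Write $G(s(w))=\sum_kG_kw^k$. Cauchy's estimate and \eqref{G} give
$\|G_k\|\le1$. The interpolant of $w^k$ is $r^{k-k'}w^{k'}$, where
$k'=k\bmod K$. Hence, for exact data, the interpolation error on $|w|=r$ is at
most $2r^K/(1-r)$.

The Lagrange polynomials $\ell_l(w)=K^{-1}\sum_{k<K}(w/(r\omega_K^l))^k$
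satisfy $\sum_l|\ell_l(w)|^2=1$ on $|w|=r$, by Parseval's identity. The errors
in the data thus add at most $\mu\sqrt K$. In view of \eqref{r}, the norm of
$V_l-G(1-\rho\omega_M^l)$ is bounded by the last factor in \eqref{algerr}. Step
4 multiplies this bound by at most $\rho^{-j}\le e^\theta$ for each of the $n$
blocks.

If $V_l$ were equal to $G(1-\rho\omega_M^l)$, step 4 would return
$\sum_{k\ge0}\rho^{kM}A_{j+kM}$. The indices $j+kM$ are distinct and
$\sum_jA_j$ is substochastic, so the terms with $k\ge1$ contribute at most
$\rho^M$ to the norm of the block-row.
\qed

Suppose that $\mu=0$, $\delta<1$ and $L=o(n)$, and choose
\begin{equation}\label{choice}
\theta=\log(n^2/\delta),\qquad K=\lceil2\theta/a\rceil,\qquad M=n .
\end{equation}
For large $n$ we have $1/a\le\sqrt n$, so the bound \eqref{algerr} is
$O(\delta n^{-1/2})$. Therefore \eqref{goal} is achieved with
\begin{equation}\label{algcount}
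\tfrac12(1+o(1))\sqrt{2n\log(n^2/\delta)}
\end{equation}
samples.

Step 3 evaluates $m^2$ trigonometric polynomials at nonequispaced points. The
nonequispaced FFT of Dutt and Rokhlin~\cite{dr} treats each of them in
$O(K\log K+(K+M)\log(1/\eta))$ operations, with an error of at most $\eta$
times the sum of the moduli of the coefficients. With the parameters
\eqref{choice} it is enough to take $\eta=e^{-3\theta}$. Steps 2--4 then cost
$O(m^2n\log(n/\delta))$ operations.

\begin{remark}\rm
Step 1 can also be carried out from the blocks $U_0,\ldots,U_{2n-1}$. Let
$\alpha=\max_i(-(U_0)_{ii})$. At the nodes $|1-s|=\rho$, so cutting the series
\eqref{coef} after $2n$ terms changes $H(s)$ by at most $\alpha\rho^{2n}$. Both
$H(s)$ and the truncated sum generate contraction semigroups, the latter by
\cite[Theorem 2]{bdlm}. Their exponentials thus differ by at most
$\mu=\alpha e^{-2\theta}$. Replace $\theta$ in \eqref{choice} by
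$\log((1+\alpha)n^2/\delta)$. If $\theta=o(n)$, Theorem \ref{th:alg} gives
\eqref{goal} with $O(\sqrt{n\theta})$ small exponentials.
\end{remark}

\section{Method based on frequency bands}\label{sec:bands}

The function $p_j$ is concentrated near the time $j$, and its Fourier transform
is negligible beyond the frequency $\sqrt{2L/j}$. High frequencies are thus
needed only for short times, and may be sampled more sparsely. To take
advantage of this, we split the Bromwich integral into bands and give each band
its own trapezoidal rule. For a single band the rule and its analysis by
Poisson summation are classical \cite{aw,tw}.

\subsection{A single band}

Fix an integer $q\ge4$, and let $\Lambda\to\infty$ with $\Lambda=o(n)$. The
terms $o(\Lambda)$ below may depend on $q$, but they are uniform in all the
other data. Put
\[
v=\Lambda^{1/4}n^{-3/4},\qquad d=3v\sqrt\Lambda=3(\Lambda/n)^{3/4},\qquad
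\sigma_0=1/n,\qquad\sigma_1=3q\Lambda/n .
\]
With a measurable set $\Omega\subset\R$ we associate the entire function
\[
\chi_\Omega(s)=\frac1{v\sqrt{2\pi}}\int_\Omega
\exp\frac{(s-\cu u)^2}{2v^2}\,du .
\]
It is additive in $\Omega$, and $\chi_\R=1$. For real $\sigma$ and $y$,
\begin{equation}\label{chi}
|\chi_\Omega(\sigma+\cu y)|\le e^{\sigma^2/(2v^2)}\chi_\Omega(\cu y),\qquad
0\le\chi_\Omega(\cu y)\le e^{-\dist(y,\Omega)^2/(2v^2)} .
\end{equation}
Let $g$ be a matrix function, analytic for $\re s>0$, with $\|g(s)\|\le1$ for
$\re s\ge\sigma_0$. For $1\le j<n$ define
\[
f(s)=g(s)(1-s)^{-j-1}\chi_\Omega(s),\qquad
I_j(\Omega)=\frac1{2\pi}\int_\R f(\sigma_0+\cu y)\,dy .
\]
By Cauchy's formula, $I_j(\R)$ is the coefficient of $z^j$ in $g(1-z)$.

\begin{proposition}\label{prop:band}
{\rm(a)} If $n/q\le t\le j+1$ and $\Omega=\{u:|u|\ge\sqrt{2\Lambda/t}\}$, then
$\|I_j(\Omega)\|\le e^{-\Lambda+o(\Lambda)}$.

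{\rm(b)} Let $\Omega=\{u:y'\le|u|<y''\}$ with $0\le y'<y''<\infty$, and let
$j+1+n/q\le T\le2n$. Put $s_k=(\Lambda+2\pi\cu k)/T$ for $k\in\Z$. Then
\[
\Bigl\|I_j(\Omega)-\frac1T\sum_{k:\ \dist(\im s_k,\Omega)\le d}f(s_k)\Bigr\|
\le e^{-\Lambda+o(\Lambda)} .
\]
At most $(y''-y')T/(2\pi)+o(\sqrt{n\Lambda})$ of the nodes in this sum have
$k\ge0$.
\end{proposition}

\pf
Both $\sigma_1^2/v^2$ and $n\sigma_1^2$ are $o(\Lambda)$. Also,
$|1-\sigma-\cu y|^2\ge(1-\sigma)^2(1+y^2)$ for $0\le\sigma\le1$. Together with
\eqref{chi}, this gives
\begin{equation}\label{fb}
\|f(\sigma+\cu y)\|\le e^{(j+1)\sigma+o(\Lambda)}(1+y^2)^{-(j+1)/2}
\chi_\Omega(\cu y),\qquad\sigma_0\le\sigma\le\sigma_1 .
\end{equation}

For (a), put $y_*=\sqrt{2\Lambda/t}$, so that $y_*\to0$ and $d=o(y_*)$. If
$|y|\le y_*-d$, then $\chi_\Omega(\cu y)\le e^{-9\Lambda/2}$. If $|y|>y_*-d$,
then
\[
(1+y^2)^{-(j-1)/2}\le(1+(y_*-d)^2)^{-(t-2)/2}=e^{-\Lambda+o(\Lambda)} .
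\]
In both cases $\|f(\sigma_0+\cu y)\|\le e^{-\Lambda+o(\Lambda)}/(1+y^2)$, and
it remains to integrate.

For (b), put $\sigma=\Lambda/T$, which lies between $\sigma_0$ and $\sigma_1$.
The function $f$ has Gaussian decay in this strip, so Poisson summation yields
\[
\frac1T\sum_{k\in\Z}f(s_k)=\sum_{h\in\Z}\frac1{2\pi\cu}
\int_{\re s=\sigma}f(s)e^{hT(s-\sigma)}\,ds .
\]
The term $h=0$ is $I_j(\Omega)$. For $h>0$ we move the line to
$\re s=\sigma_0$, where \eqref{fb} bounds the term by
$e^{-h(\Lambda-2)+o(\Lambda)}$. For $h<0$ we move it to $\re s=\sigma_1$. Since
$\sigma_1(T-j-1)\ge3\Lambda$, the term is bounded by
\[
e^{(j+1)\sigma_1-|h|(\sigma_1T-\Lambda)+o(\Lambda)}\le
e^{-2|h|\Lambda+o(\Lambda)} .
\]
The terms with $h\ne0$ thus have total norm at most $e^{-\Lambda+o(\Lambda)}$.

At a discarded node we have $\chi_\Omega(\cu\im s_k)\le e^{-9\Lambda/2}$.
Furthermore $(j+1)\sigma\le\Lambda$ and
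$T^{-1}\sum_k(1+(2\pi k/T)^2)^{-1}\le T^{-1}+1/2$. By \eqref{fb}, the discarded
nodes contribute at most $e^{-7\Lambda/2+o(\Lambda)}$. Finally, at most
$(y''-y'+2d)T/(2\pi)+1$ retained nodes have $k\ge0$, and
$dT=o(\sqrt{n\Lambda})$.
\qed

\subsection{Combining the bands}

\begin{theorem}\label{th:up}
Let $n\to\infty$, $\delta<1$ and $L=o(n)$. There is a method which achieves
\eqref{goal} for every fluid model and uses at most
\[
\frac{1+o(1)}{\pi}\sqrt{2n\log(n/\delta)}
\]
point samples. Asymptotically, half as many give $S$ within $\delta$. In both
cases the output is a linear combination of values $G(s)$ and of their
conjugates, with scalar weights. The nodes and weights depend only on $n$ and
$\delta$.
\end{theorem}

\pf
Fix $q\ge4$, and take $\Lambda=(1+1/q)\log(n/\delta)$ and $g=G$. Put
$t_b=bn/q$. Define $y_b=\sqrt{2\Lambda/t_b}$ for $1\le b<q$, and $y_q=0$. For
$1\le b<q$ we use the band and the period
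\[
\Omega_b=\{u:y_{b+1}\le|u|<y_b\},\qquad T_b=t_{b+2}.
\]
If $t_c\le j+1\le t_{c+1}$ with $1\le c<q$, then
\[
A_j=I_j(\{u:|u|\ge y_c\})+\sum_{b=c}^{q-1}I_j(\Omega_b).
\]
We drop the first term, by Proposition \ref{prop:band}(a). We approximate the
others by Proposition \ref{prop:band}(b), which applies because
$T_b\ge j+1+n/q$ for $b\ge c$. The total error over all these $j$ is at most
$nqe^{-\Lambda+o(\Lambda)}$, which is below $\delta/2$ for large $n$.

The nodes of a band do not depend on $j$, and those with $k<0$ are conjugates
of those with $k>0$. Up to $o(\sqrt{n\Lambda})$, the number of samples is
therefore at most
\[
\frac1{2\pi}\sum_{b=1}^{q-1}(y_b-y_{b+1})t_{b+2}
=\frac{n}{2\pi q}\Bigl(2y_1+\sum_{b=1}^{q-1}y_b\Bigr)
\le\frac{1+q^{-1/2}}{\pi}\sqrt{2n\Lambda},
\]
where we have used $\sum_{b<q}b^{-1/2}\le2\sqrt q$. The remaining blocks have
$j<n/q$. We compute them by Algorithm \ref{alg}, with $\lceil n/q\rceil$ and
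$\delta/2$ in place of $n$ and $\delta$. By \eqref{algcount}, this takes at
most $2\sqrt{n\Lambda/q}$ further samples for large $n$. Since $q$ is
arbitrary, the first claim follows.

The matrix $S/n$ is the coefficient of $z^{n-1}$ in $g(1-z)$, where now
$g(s)=G(s)/(ns)$. We apply Proposition \ref{prop:band} with $j=n-1$, taking
$t=n$ in (a), and $y'=0$, $y''=\sqrt{2\Lambda/n}$, $T=(1+1/q)n$ in (b). The
error in $S$ is at most $2ne^{-\Lambda+o(\Lambda)}\le\delta$. The number of
samples is at most $(1+1/q+o(1))\sqrt{2n\Lambda}/(2\pi)$, and again $q$ is
arbitrary.
\qed

\section{Lower bounds}\label{sec:low}

\subsection{A family of fluid queues}

Let $h$ be the density of a phase-type random variable $D$, and let
$\widehat h$ be its Laplace transform. We build a model with $\scal_-=\{1,2\}$
and with all rates $c_i$ equal to $\pm1$. The process leaves phase 1 at rate
one and enters $\scal_+$. It stays there for a time distributed as $D/2$, and
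then moves to phase 2, which is absorbing. The excursion above the level at
which phase 1 was left has length $D$, so that
\begin{equation}\label{model}
H(s)=\begin{bmatrix}-1-s&\widehat h(s)\\0&-s\end{bmatrix},\qquad
G(s)=e^{-s}\begin{bmatrix}e^{-1}&(1-e^{-1})\widehat h(s)\\0&1\end{bmatrix}.
\end{equation}
If $m>2$, we add absorbing descending phases. We have
\begin{equation}\label{A12}
(A_j)_{12}=(1-e^{-1})\int_0^\infty p_j(t+1)h(t)\,dt .
\end{equation}
The only information about $h$ in a sample is one number $\int kh$. The kernel
$k$ is $e^{-st}$ for a point sample and $\sum_{j<n}\xi_jp_j(t)$ for a block
sample.

We take $h_0(t)=n^{-1}e^{-t/n}$ as reference density. The substitution
$u=e^{-t/n}$ turns $h_0(t)\,dt$ into the Lebesgue measure on $[0,1]$. Let $P$
be a real polynomial with $|P|<1$ on $[0,1]$ and $\int_0^1P=0$. Then
\begin{equation}\label{hpm}
h_\pm(t)=h_0(t)\bigl(1\pm P(e^{-t/n})\bigr)
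\end{equation}
are phase-type densities. Indeed, by a theorem of Bernstein (see \cite{pr}), a
polynomial which is positive on $[0,1]$ is a nonnegative combination of
products $u^i(1-u)^k$. The function $h_0u^i(1-u)^k$ is proportional to the
density of the $(k+1)$-th smallest of $i+k+1$ independent exponential variables
with mean $n$. This order statistic is a sum of independent exponential
variables, and finite mixtures of such sums are of phase type.

The next result adapts the duality argument of optimal recovery \cite{mr} to
this family. It turns an arbitrary sampling method into a linear approximation.

\begin{proposition}\label{prop:dual}
Consider a method which uses at most $N$ exact samples $(\mu=0)$, or at most
$N$ values of $G$ with errors of norm at most $\mu>0$. Let $k_1,\ldots,k_N$ be
the kernels that it selects when it receives exact answers for $h_0$. Let $f$
be real, bounded and continuous, and suppose that the output determines
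$\int fh$ within $\eta$ for every model \eqref{model}. Then there are
$\beta_0\in\R$ and $\beta_1,\ldots,\beta_N\in\C$ such that
\begin{equation}\label{dual}
\int_0^\infty\Bigl|f-\beta_0-\re\sum_{l=1}^N\beta_lk_l\Bigr|h_0\,dt
+\mu\sum_{l=1}^N|\beta_l|\le\eta .
\end{equation}
\end{proposition}

\pf
We regard $f$ and $k_l$ as functions of $u$, and integrate over $[0,1]$. Let
$P$ be as in \eqref{hpm}, with $|\int k_lP|\le\mu$ for all $l$. By
\eqref{model}, the exact answers for $h_0$ are admissible answers for $h_+$ and
for $h_-$. Given these answers, the method selects the same samples and returns
the same output for both densities. Hence $|\int fP|\le\eta$.

Let $\mu>0$. Give the real space $C[0,1]\times\C^N$ the norm
\[
\|(P,x)\|=\max\bigl(\max|P|,\ \mu^{-1}\max_l|x_l|\bigr).
\]
Consider the subspace of pairs $(P,(\int k_lP)_l)$, where $P$ is a polynomial
with mean zero. We have shown that the functional $\int fP$ has norm at most
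$\eta$ on it. By the theorems of Hahn--Banach and Riesz, there are a real
measure $\gamma$ and numbers $\beta_l$ such that
$|\gamma|([0,1])+\mu\sum_l|\beta_l|\le\eta$ and
\[
\int fP=\int P\,d\gamma+\re\sum_{l=1}^N\beta_l\int k_lP
\]
for these $P$. After adding a suitable term $\beta_0\int P$ on the right, the
identity holds for all polynomials. Polynomials are dense in $C[0,1]$, so
$\gamma$ has the density $f-\beta_0-\re\sum_l\beta_lk_l$. This proves
\eqref{dual}.

If $\mu=0$, we extend the functional to $C[0,1]$ from the polynomials with
$\int P=\int k_1P=\cdots=\int k_NP=0$, and obtain $\gamma$ of total variation
at most $\eta$. On all polynomials, $\int fP-\int P\,d\gamma$ is then a linear
combination of these finitely many constraints. We conclude as before.
\qed

\subsection{The whole block-row}

We exhibit a large space of perturbations, each of which has a visible effect
on the blocks. Its dimension is a sum of products of durations and bandwidths,
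in the spirit of Landau and Pollak~\cite{lp}.

\begin{theorem}\label{th:low}
Let $m\ge2$, $n\to\infty$, $n\delta\to0$ and $L=o(n)$. Then
\[
N(n,\delta)\ge\frac{1-o(1)}{\pi}\sqrt{2n\log\frac1{n\delta}} .
\]
\end{theorem}

\pf
Take a method which achieves \eqref{goal} with $N$ samples. By \eqref{A12},
Proposition \ref{prop:dual} applies with $\eta=2\delta$ to
$f(t)=\sum_{j<n}\pm p_j(t+1)$. The kernels $k_l$ are the same for all choices
of signs. Let $\phi$ be a bounded complex function, supported in $[1,n]$, which
satisfies the $2N+1$ linear conditions
\begin{equation}\label{cond}
\int_0^\infty k(t)\phi(t+1)\,dt=0,\qquad
k\in\{1,\re k_1,\im k_1,\ldots,\re k_N,\im k_N\}.
\end{equation}
The real and imaginary parts of $\phi$ satisfy them too. We apply \eqref{dual}
to each part with suitable signs, and use $h_0\ge1/(en)$ on $[0,n]$. This gives
\begin{equation}\label{small}
\sum_{j<n}\Bigl|\int p_j\phi\Bigr|\le4en\delta\sup|\phi| .
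\end{equation}

Fix $q\ge4$ and put $\Lambda=(1-1/q)\log(1/(n\delta))$, $t_b=bn/q$ and
$\Delta=n/q^2$. The intervals $J_b=[t_{b-1}+\Delta,t_b-\Delta]$,
$b=1,\ldots,q$, have length $\ell=(1-2/q)n/q$. Consider the functions
\[
\phi_{b,y}(t)=e^{\cu yt}\,1_{J_b}(t),\qquad y\in(2\pi/\ell)\Z,\quad
|y|\le\sqrt{2\Lambda/t_b}.
\]
They are mutually orthogonal. Their number $N_*$ is
$O(\sqrt{n\Lambda})=o(n)$. Since $\sum_{b\le q}b^{-1/2}\ge2\sqrt q-2$,
\begin{equation}\label{dim}
N_*\ge\sum_{b=1}^q\Bigl(\frac\ell\pi\sqrt{\frac{2\Lambda}{t_b}}-1\Bigr)
\ge\frac2\pi\Bigl(1-\frac2q\Bigr)\Bigl(1-\frac1{\sqrt q}\Bigr)
\sqrt{2n\Lambda}-q .
\end{equation}
As $q$ is arbitrary, it suffices to show that $N_*\le2N+1$ for large $n$.

Suppose otherwise. Then some nonzero combination $\phi$ of these functions
satisfies \eqref{cond}. We scale it so that a coefficient of largest modulus,
say that of $\phi_{b,y}$, equals one. Then $\sup|\phi|\le N_*\le n$. Define
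\[
\psi(t)=\sum_{t_{b-1}\le j<t_b}(1-\cu y)^jp_j(t).
\]
In this sum $|1-\cu y|^j\le e^{jy^2/2}\le e^\Lambda$, so \eqref{small} gives
\begin{equation}\label{o}
\Bigl|\int\psi\phi\Bigr|\le4en^2\delta e^\Lambda=4en(n\delta)^{1/q}=o(n).
\end{equation}

For $t\le n$, the Chernoff bound for the Poisson law gives
$\sum_{|j-t|\ge\Delta}p_j(t)\le2e^{-\Delta^2/(4n)}$. By \eqref{gen},
$\sum_j|1-\cu y|^{2j}p_j(t)=e^{ty^2}\le e^{2q\Lambda}$. The Cauchy--Schwarz
inequality now yields
\[
\sum_{|j-t|\ge\Delta}|1-\cu y|^jp_j(t)\le\sqrt2\,e^{q\Lambda-n/(8q^4)}
\le e^{-cn}
\]
for large $n$, where $c>0$ depends only on $q$. If $t\in J_b$, every index
omitted from $\psi$ satisfies $|j-t|\ge\Delta$, so
$|\psi(t)-e^{-\cu yt}|\le e^{-cn}$ by \eqref{gen}. If $t$ lies in another
interval $J_{b'}$, every index included in $\psi$ satisfies $|j-t|\ge\Delta$,
so $|\psi(t)|\le e^{-cn}$. By orthogonality,
\[
\int\psi\phi=\ell+O(n^2e^{-cn}).
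\]
This contradicts \eqref{o}, because $\ell\ge n/(2q)$.
\qed

\begin{remark}\rm
The square root is specific to fluid models. Let $m=2$ and let $E_{12}$ be the
matrix unit. The blocks $U_0=-I+b_0E_{12}$ and $U_j=b_jE_{12}$, $1\le j<n$,
define a subgenerator whenever all $b_j\in[0,1/n]$, and $(A_j)_{12}=b_j/e$. Run
a method with $N<n/2$ block samples on $b_j=1/(2n)$. Some real perturbation of
$b$ with largest modulus $1/(2n)$ leaves all its samples unchanged, and so does
the opposite perturbation. The worst-case error is then at least $1/(2en)$.
\end{remark}

\subsection{The sum of the blocks}

Here we use the classical fact that a sum of $k$ exponentials defines a Hankel
operator of rank at most $k$; see Beylkin and Monz\'on~\cite{bm} for its role
in approximation.

\begin{theorem}\label{th:lowsum}
If $m\ge2$ and \eqref{range} holds, then
$N_{\rm sum}(n,\delta)\ge(1-o(1))\sqrt{2nL}/(2\pi)$.
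\end{theorem}

\pf
Let $\Gamma$ have the Erlang law with $n$ stages of rate one, and put
$f_0(t)=\sum_{j<n}p_j(t)=\Pr[\Gamma>t]$. Given a method with $N$ point samples,
we apply Proposition \ref{prop:dual} to $f(t)=f_0(t+1)$ with $\eta=2\delta$. It
provides a linear combination $f_1$ of at most $2N+1$ complex exponentials such
that
\begin{equation}\label{f01}
\int_1^{3n}|f_0-f_1|\,dt\le2e^3n\delta .
\end{equation}
Fix $q\ge4$, and put $\ell=(1-1/q)n$ and $\Lambda=L-3\log n$. Let $y$ and $y'$
range over the nonzero points of $(2\pi/\ell)\Z$ of modulus at most
$\sqrt{2\Lambda/n}$. For $i=0,1$ define the square matrix
\[
M_i(y',y)=\frac{\cu y(1-\cu y)^n}{\ell}\int_1^{1+\ell}\!\int_0^{2n}
e^{\cu y't+\cu yu}f_i(t+u)\,du\,dt .
\]
Its order is $o(n)$ and at least $(1-1/q)\sqrt{2n\Lambda}/\pi-2$. Each
exponential in $f_1$ contributes a matrix of rank at most one, so $M_1$ has
rank at most $2N+1$.

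For $t\in[1,1+\ell]$ we have $0\le\Gamma-t\le2n$, except with probability
$O(e^{-cn})$, where $c>0$ depends on $q$. Consequently
\[
\cu y\int_0^{2n}e^{\cu yu}f_0(t+u)\,du
={\rm E}\bigl[e^{\cu y(\Gamma-t)}\bigr]-1+O(e^{-cn})
=\frac{e^{-\cu yt}}{(1-\cu y)^n}-1+O(e^{-cn}).
\]
The term $-1$ disappears in the integration over $t$, because $y'\ne0$. Since
$|1-\cu y|^n\le e^\Lambda$, the entries of $M_0-I$ are $O(e^{\Lambda-cn})$. By
\eqref{f01}, the entries of $M_1-M_0$ are $O(n\delta e^\Lambda)=O(n^{-2})$.
Hence $\|M_1-I\|<1$ for large $n$, and $M_1$ is nonsingular. It follows that
$2N+1\ge(1-1/q)\sqrt{2n\Lambda}/\pi-2$, where $q$ is arbitrary.
\qed

\begin{remark}\label{rem:linear}\rm
Consider a method with fixed nodes and scalar weights, as in Theorem
\ref{th:up}. A model with a single phase, of rate $-1/t$, has $G(s)=e^{-st}$.
Let $e_j(t)$ be the error in block $j$ for this model. By \eqref{G} and
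\eqref{coef}, the error for any other model is $\int e_j(t)F(dt)$, and $F$ is
substochastic. The worst-case error is therefore the supremum over models with
one phase. For such methods, Theorems \ref{th:low} and \ref{th:lowsum} hold
even if accuracy is required only on these models.
\end{remark}

\subsection{Inexact samples}

We now show that Algorithm \ref{alg} is asymptotically optimal when only a
small fraction of the correct digits of the samples may be lost.

\begin{theorem}\label{th:noise}
Let $m\ge2$, assume \eqref{range}, and let $\lambda=\log(\delta/\mu)$ satisfy
$\lambda/\log n\to\infty$. Then \eqref{main3} holds. If moreover
$\lambda=o(L)$, then
\[
N_\mu(n,\delta)=(1+o(1))\,L\sqrt{\frac n{8\lambda}} .
\]
Algorithm \ref{alg} attains both estimates.
\end{theorem}

\pf
For the upper bounds, choose
\[
\theta=\min(\lambda,L)-3\log n,\qquad
K=\Bigl\lceil\frac{L+\theta+3\log n}{a}\Bigr\rceil,\qquad
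M=\Bigl\lceil\frac{n(L+1)}{\theta}\Bigr\rceil .
\]
For large $n$ we have $1/a\le\sqrt n$ and $K\le n^{3/2}$, so the bound
\eqref{algerr} is at most $\delta/e+o(\delta)$. The number of samples is
$(1+o(1))(L+\theta)\sqrt{n/(8\theta)}$, as required.

For the lower bound, assume first that $\lambda=o(L)$, and take a method with
$N$ samples. We may suppose that $2N+1\le n^2$, since otherwise there is
nothing to prove. By \eqref{model}, $\int p_{n-1}h$ is the coefficient of
$z^{n-1}$ in $e^{1-z}G_{12}(1-z)/(1-e^{-1})$. It is thus a combination of the
entries $(A_j)_{12}$, $j<n$, with coefficients of modulus less than 5.
Proposition \ref{prop:dual}, with $\eta=5\delta$, gives a sum of at most $2N+1$
exponentials such that
\[
\int_0^\infty\Bigl|p_{n-1}(t)-\sum_l\gamma_le^{-s_lt}\Bigr|h_0(t)\,dt
\le5\delta,\qquad \re s_l\ge0,\qquad\sum_l|\gamma_l|\le16e^\lambda .
\]
For the last inequality, note that \eqref{dual} implies
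$\sum_{l\ge1}|\beta_l|\le5e^\lambda$ and $|\beta_0|\le5\delta+1+5e^\lambda$.

We take Laplace transforms at $\zeta=\kappa(1-s)-1$, where $\kappa=1+1/n$ and
$\re s=0$, so that $\re\zeta=1/n$. After multiplication by $\kappa^n\le e$ we
find that
\[
|(1-s)^{-n}-R(s)|\le14n\delta\quad\hbox{for }\re s=0,\qquad
R(s)=\sum_l\frac{\kappa^{n-1}\gamma_l}{b_l-s},
\]
where the poles $b_l=(s_l+1/n)/\kappa$ lie in the open right half-plane. Let
$B(s)=\prod_l(s-b_l)/(s+\overline{b_l})$. The rational function
\[
B(s)\bigl(1-(1-s)^nR(s)\bigr)(1+s)^{-n}
\]
is analytic and bounded in the closed right half-plane. Its modulus is at most
$14n\delta$ on the imaginary axis. By the maximum principle,
\begin{equation}\label{max}
|B(s)|\,|1-(1-s)^nR(s)|\le14n\delta|1+s|^n,\qquad\re s\ge0 .
\end{equation}

As $\theta$ runs over $[\lambda+4\log n,\lambda+4\log n+1]$, the radius
$\rho=e^{-\theta/n}$ covers an interval of length at least $1/(2n)$. There are
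at most $n^2$ poles, so we can choose $\theta$ in this range for which the
circle $|1-s|=\rho$ stays at distance at least $1/(8n^3)$ from all of them. On
this circle
\[
|(1-s)^nR(s)|\le e^{-\theta}\cdot16e^{\lambda+1}\cdot8n^3\le\tfrac12
\]
for large $n$. Also $|1+s|^2=\rho^2+4\re s\le e^{4\re s}$. Parametrize the
circle by $s=s(w)$, $|w|=r$, as in Section \ref{sec:prel}. Then
\[
\re s=\frac{a(1-r^2)}{|1-w|^2}\le\frac{2a^2}{|1-w|^2}
\le\frac{4\theta}{n|1-w|^2}.
\]
From \eqref{max} and $|B|\le1$ we obtain
\[
\log\frac1{|B(s(w))|}\ge
\max\Bigl(0,\ L-\log(28n)-\frac{8\theta}{|1-w|^2}\Bigr).
\]
Since $\theta=o(L)$ and $r\to1$, the right-hand side is $(1-o(1))L$ uniformly
outside any fixed arc around $\arg w=0$. Its mean over $|w|=r$ is therefore
$(1-o(1))L$.

On the other hand, each factor of $B(s(w))$ is an automorphism of the unit
disc, with zero $w(b_l)$. By Jensen's formula, the mean over $|w|=r$ of the
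logarithm of its modulus is $\log\max(r,|w(b_l)|)\ge\log r$. Hence
\[
(2N+1)\log(1/r)\ge(1-o(1))L .
\]
Since $\log(1/r)=(1+o(1))\sqrt{2\lambda/n}$, this is the stated lower bound.

Finally, suppose that the lower bound in \eqref{main3} fails, so that the ratio
of $N_\mu$ to the stated order tends to zero along a subsequence. We may assume
that $\min(\lambda,L)/L$ converges along it. A zero limit contradicts what we
have just proved. A positive limit contradicts Theorem \ref{th:low}, because
$N_\mu(n,\delta)\ge N(n,\delta)$.
\qed

\section{Numerical values of the bounds}\label{sec:ex}

The estimate \eqref{algerr} holds for all parameters, so it gives guarantees
for finite $n$. The figures below are evaluations of that estimate, not
experiments, and they do not account for rounding in steps 2--4.

Let $n=10^6$, for which the $\epsilon$-circulant method computes $10^6$ small
exponentials. With exact samples, the choice $\theta=40$, $K=9300$, $M=n$ gives
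an error below $10^{-10}$ from $4651$ samples. With $\mu=10^{-16}$, the choice
$\theta=1$, $K=28000$, $M=20n$ gives an error below $10^{-7}$ from $14001$
samples. Both guarantees hold for every fluid model, whatever its rates and its
number of phases.

\end{document}
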